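# Weighted Dictionaries That Compete with Perfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a dictionary for rank, select and range-sum queries that uses no predictions, yet nearly matches every data structure that knows the future accesses. Keys come from $[n]$ and carry word-size weights. For sequences of $m$ operations, words have $w\ge 4\lceil\log(n+m)\rceil$ bits. The benchmark is the best cell-probe data structure that is told the type and keys of every operation in advance, but not the amounts by which weights change.

On every sequence of updates and rank queries, our structure, `LazySum`, is deterministic and its total time is within a factor $O((\log\log n)^2)$ of this benchmark. With range sums the factor is $O((\log\log n)^3)$. Select queries, which return a key and an offset, add an expected $O((\log\log n)^2\log w)$ to the factor. The amortized time is always $O(\log n)$, in expectation if select is used.

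For deterministic online structures with $w=\Theta(\log n)$, a factor $\Omega(\log\log n)$ is unavoidable, and polylogarithmic worst-case query time forces a factor $\Omega(\log n/\log\log n)$.

## 1 Introduction

An ordered dictionary stores a changing set of keys and answers questions that depend on their order. Typical questions ask how much weight precedes a key, which key occupies a given position, or how much weight lies in a range. A balanced tree answers all of them in $O(\log n)$ time. This is optimal in the worst case [18], but many sequences of operations can be served much faster.

Learning-augmented dictionaries try to exploit such sequences through predicted access frequencies [15, 6, 11]. They are judged by *consistency*, their performance under correct predictions, and *robustness*, their performance under arbitrary ones. Zeynali, Kamali and Hajiesmaili [22] gave a skip list whose cost is proportional to the entropy of the accesses when predictions are correct, and is logarithmic otherwise. Goyal, Sridhar and Zheng [12] later obtained robustness for any consistent structure.

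Zeynali et al. prefer ordered structures to hash tables because of queries such as rank and select, and they show how to support these queries. Their notion of optimality, however, comes from searching by comparisons, and it does not carry over. The difficulty of rank queries depends on how reads and writes interleave, both in time and in key order. Entropy can overestimate it by a factor $\log n$, and so can the cost of an offline optimal binary search tree (Proposition 2.2).

This leaves the basic question open for these queries. How much can predictions of the accesses help *any* data structure, and can a robust dictionary obtain that benefit? We answer both parts up to a power of $\log\log n$.

**Contributions.** We work with keys in $[n]$, word-size weights, and $w\ge4\lceil\log(n+m)\rceil$. Let $\mathrm{OPT}$ be the cost of the best cell-probe structure designed for the given sequence of operation types and keys, in the worst case over the update amounts.

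- In §3.1 we describe `LazySum`, an online word-RAM structure. It delays updates and remembers answers at every node of a van Emde Boas recursion.

- In §3.2 we prove that its total time is $O((\log\log n)^2)\cdot\mathrm{OPT}$ on every sequence of updates and rank queries. We also prove the bounds for range sums and select stated in the abstract (Theorem 3.5), and optimal amortized robustness (Theorem 3.6). No distribution on the operations is assumed. The main step is an inequality between matrix ranks across cuts in key order and across cuts in time (Theorem 3.3).

- In §3.3 we prove two limits for deterministic online structures with $w=\Theta(\log n)$ (Theorem 3.7). The factor cannot be $o(\log\log n)$, and worst-case query cost $t$ forces a factor $\Omega(\log n/\log(t+1))$.

For updates and rank queries, the largest speedup that perfect knowledge of the accesses gives over deterministic online structures thus lies between $\log\log n$ and $(\log\log n)^2$, up to constants. To our knowledge, no factor $o(\log n)$ against this benchmark was known for arbitrary sequences.

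## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, assume $n\ge16$, and take logarithms in base 2. The number of operations is $m$, and the word size satisfies $w\ge4\lceil\log(n+m)\rceil$. Matrix ranks are over the rationals.

### 2.1 Weighted Dictionaries and Optimality

Each key $x\in[n]$ has an integer weight $a_x$, initially zero. Weights remain nonnegative, and their sum remains below $2^w$. The operations are as follows.

- $\mathtt{Update}(x,\Delta)$ adds $\Delta$, which may be negative, to $a_x$.
- $\mathtt{Rank}(x)$ returns $\sum_{y<x}a_y$.
- $\mathtt{Select}(s)$, for $1\le s\le\sum_y a_y$, returns the key $x$ with $\mathtt{Rank}(x)<s\le\mathtt{Rank}(x)+a_x$, together with the offset $s-\mathtt{Rank}(x)$.
- $\mathtt{Range}(x,y)$, for $x\le y$, returns $\sum_{x\le z\le y}a_z$.

The *trace* $X$ of an input lists the types and keys of its operations in order. For a select it records the key returned. It omits the numbers $\Delta$ and $s$.

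A cell-probe structure has $2^w$ cells of $w$ bits and keeps no other state between operations. An operation costs one plus the number of cells it reads or writes. Computation is free, and zero-error randomization is allowed.

**Definition 2.1 (Consistency and robustness).** A cell-probe structure is *designed for* $X$ if it is correct on all inputs with trace $X$. It may use a different program for each of the $m$ operations. Let $\mathrm{OPT}(X)$ be the infimum, over these structures, of the maximum expected total cost on an input with trace $X$.

An online structure has *consistency* $\rho$ if its total cost is at most $\rho\cdot\mathrm{OPT}(X)$ on every input, where $X$ is the trace of that input. It is *optimally robust* if its total cost is always $O(m\log n)$.

Note that $\mathrm{OPT}(X)\ge m$. Robustness is amortized, as in the formal definition of [22]. Frequencies, next-access times and all other predictions of the accesses are functions of $X$. A structure given any of them without error is therefore one of the competitors in Definition 2.1.

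The amounts must stay hidden, since a competitor that knew them would know every answer. `LazySum` also runs on unit weights, but we do not compare it with structures that work only for unit weights.

### 2.2 Search Trees and Partial Sums

Tango trees [9] are within a factor $O(\log\log n)$ of the best offline binary search tree (BST). Recent work gives nearly optimal competitive ratios for splay trees [7] and Greedy [14]. These results compare only with BSTs, which pay to reach a key whether it is read or written.

**Proposition 2.2 (Appendix A.1).** *For $n$ a power of two, there is a trace of $m=2n$ updates and rank queries with $\mathrm{OPT}(X)=O(m)$ whose key frequencies have entropy $\log n$. Every BST algorithm that accesses the key of each operation pays $\Omega(m\log n)$ on this trace.*

Our operations are also known as the searchable partial-sums problem. Hampapuram and Fredman [13] balance updates against queries with biweighted trees in the semigroup model. Pătraşcu and Demaine [18] prove tight worst-case cell-probe trade-offs between updates and prefix sums. Mathieu et al. [16] adapt to changing read and write rates within the class of merge policies. Berendsohn and Sokołowski [4] give a universally optimal algorithm for a different problem, decremental tree sums.

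We use several earlier ideas. Lemma 3.2 is the information-transfer argument of [18], expressed through matrix rank. Its kinship with Wilber's BST bound [21] is noted in [9]. The recursion is that of van Emde Boas [20], and delaying updates in buffers is standard [3]. Exchanging time and keys comes from the geometric view of BSTs [8]. The circuit in Theorem 3.3 is closest to the recursive strip decompositions used in offline $O(\log\log n)$-approximations for BSTs [5] and for Manhattan connections with complete multipartite demands [2]. Here the decomposition is carried out for linear maps and arbitrary intervals, and it links an online algorithm to a cell-probe lower bound.

## 3 Consistent and Robust Weighted Dictionaries

We describe the structure in §3.1, analyze it in §3.2, and discuss its limits in §3.3.

### 3.1 `LazySum`, a Dictionary without Predictions

**High-level ideas.** If queries are rare, a good structure is a wide tree in which queries do most of the work. If updates are rare, it is a wide tree in which updates do most of the work. The best degree may differ between key ranges and change over time.

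`LazySum` contains trees of degree about $n,\sqrt n,n^{1/4},\dots,2$, each implementing the nodes of the previous one. A node holds back updates until a query needs them, and it remembers an answer until an update spoils it. Work therefore passes down the recursion only when reads and writes alternate.

These alternations are counted across cuts in key order. An arbitrary competitor need not respect key order, so it can only be charged across cuts in time. The analysis must convert one kind of cut into the other.

**Algorithmic details.** Let $N=2^L$ be the least power of two with $N\ge n+2$, and regard keys as elements of $\{0,\dots,N-1\}$.

*The recursion.* A *node* $v$ is an interval of integers, its *span*, divided into $2^k$ equal consecutive *columns*. We call $k$ its *width*. The parts of the span before and after a column $c$ are denoted $v_{<c}$ and $v_{>c}$.

The root has span $\{0,\dots,N-1\}$ and singleton columns. A node of width 1 is a leaf. Any other node divides its columns into $2^{\lceil k/2\rceil}$ equal consecutive *groups*. Its children are $\mathrm{top}(v)$, whose columns are the groups, and, for each group $g$, a node $\mathrm{bot}(v,g)$ whose columns are the columns in $g$.

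The *level* of a node is its depth in this recursion, so the levels are $0,\dots,\lceil\log L\rceil$. A node *separates* two integers if they lie in different columns of it. If a child separates them, then so does its parent, and no other child of that parent does. Induction on the level gives the first of the following facts, and the second is immediate.

- **(F1)** Two integers are separated by at most one node on each level.
- **(F2)** An integer lies in the span of at most $2^j$ nodes on level $j$, each of width at most $\lceil L/2^j\rceil$.

`LazySum` keeps three copies of the recursion, one for each query type. For each column, a node stores a total $\mathrm{tot}[c]$, a buffer $\mathrm{buf}[c]$ and a remembered answer $\mathrm{pre}[c]$. It also keeps a list of *pending* columns, a list of *marked* columns, and the first and last *touched* column. Initially all numbers are zero and no column is pending, marked or touched.

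*Updates.* $\mathtt{Update}(x,\Delta)$ calls $\mathtt{Add}(\mathrm{root},\{x\},\Delta)$ in each copy. In the rank and select copies the procedures are as follows.

- $\mathtt{Add}(v,c,\Delta)$ adds $\Delta$ to $\mathrm{tot}[c]$ and $\mathrm{buf}[c]$. It makes $c$ pending and touched, and unmarks every column other than $c$.
- To *flush* a pending column $c$ in group $g$, call $\mathtt{Add}(\mathrm{top}(v),g,\mathrm{buf}[c])$ and $\mathtt{Add}(\mathrm{bot}(v,g),c,\mathrm{buf}[c])$. Then set $\mathrm{buf}[c]=0$ and make $c$ not pending.

*Rank queries.* Every query begins by visiting the root of its copy. Suppose $\mathtt{Rank}(x)$ visits $v$, with $x$ in column $c$ and group $g$. The visit returns the weight of $v_{<c}$:

1. If $v$ is a leaf, answer from $\mathrm{tot}$.
2. If no column other than $c$ is touched, return 0. If $c$ is marked, return $\mathrm{pre}[c]$.
3. Otherwise the visit is a *miss*. Flush all pending columns. Visit $\mathrm{top}(v)$ and $\mathrm{bot}(v,g)$, and store the sum of their answers in $\mathrm{pre}[c]$. Mark $c$ and return $\mathrm{pre}[c]$.

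*Select queries.* A visit with argument $s$ returns the column containing the $s$-th unit of weight in the span, and the offset within that column:

1. If $v$ is a leaf, answer from $\mathrm{tot}$.
2. If only one column is touched, return it with offset $s$. Otherwise find the last marked column $c$ with $\mathrm{pre}[c]<s$. If it exists and $s\le\mathrm{pre}[c]+\mathrm{tot}[c]$, return $(c,s-\mathrm{pre}[c])$.
3. Otherwise the visit is a miss. Flush all pending columns. Visit $\mathrm{top}(v)$ with $s$ to obtain $(g,s')$, then $\mathrm{bot}(v,g)$ with $s'$ to obtain $(c,s'')$. Set $\mathrm{pre}[c]=s-s''$, mark $c$ and return $(c,s'')$.

For step 2, the pairs $(\mathrm{pre}[c],c)$ of marked columns are kept in a predecessor structure. Exponential search trees [1] take $O(\sqrt k)$ time per operation on at most $2^k$ items. Hashed van Emde Boas trees [17] take $O(\log w)$ expected amortized time. Both use linear space, and each node uses the one with the smaller bound.

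*Range queries.* This copy has two kinds of marks. A *prefix mark* on $c$ stores the weight of $v_{<c}$, and a *suffix mark* stores the weight of $v_{>c}$. The only change to $\mathtt{Add}(v,c,\Delta)$ is which marks it removes: the prefix marks after $c$ and the suffix marks before $c$. Pending columns and both kinds of marks are kept in van Emde Boas trees [20], which take $O(2^k)$ space and $O(\log(k+1))$ time per operation.

For $\mathtt{Range}(x,y)$, put $l=x-1$ and $r=y+1$. Let $J(v)$ be the union of the columns of $v$ contained in $[x,y]$. Every visited node has $l$ or $r$ in its span. The visit is *one-sided* if exactly one of them is in the span, say in column $c$. Then $J(v)=v_{<c}$ in the case of $r$, and $J(v)=v_{>c}$ in the case of $l$. A visit returns the weight of $J(v)$:

1. If $J(v)$ is empty, return 0. If $v$ is a leaf, answer from $\mathrm{tot}$.
2. For a one-sided visit, return 0 if no column of $J(v)$ is touched, and return the stored value if $c$ has the corresponding mark.
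3. Otherwise the visit is a miss. Flush the pending columns in $J(v)$ only. Visit $\mathrm{top}(v)$, and $\mathrm{bot}(v,g)$ for each group $g$ containing $l$ or $r$, and return the sum of their answers. If the visit is one-sided, store this sum and place the corresponding mark on $c$.

Nodes and their auxiliary structures are allocated when first reached. Each allocation takes constant time in zero-initialized memory, which can be simulated by standard lazy initialization.

### 3.2 Theoretical Analysis of `LazySum`

We first reduce the running time to a count of events.

**Lemma 3.1 (Appendix A.2).** *`LazySum` answers all queries correctly. Suppose a copy has $E$ misses and flushes in total. Its time is $O(m+E)$ for the rank copy, $O((m+E)\log\log n)$ for the range copy, and $O((m+E)\log w)$ in expectation for the select copy.*

An *interval trace* $Y$ is a sequence of $m$ updates and queries. Each update has a key, and each query $q$ has a possibly empty key interval $I_q$. Its matrix has entry $M[q,u]=1$ if update $u$ precedes $q$ and has its key in $I_q$, and 0 otherwise. We view a trace $X$ as an interval trace. A range query has its own interval, and a rank or select with key $x$ has the interval of keys below $x$.

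A *cut family* is a set of pairs $(A,B)$ of nonempty integer intervals such that $B$ begins immediately after $A$ ends and the products $A\times B$ are pairwise disjoint. Let $v$ range over the nodes of one level, and $c$ over their columns. By (F1), each of

$$\{(c,\,v_{>c})\}\qquad\text{and}\qquad\{(v_{<c},\,c)\}\tag{1}$$

is a cut family, once pairs with an empty side are omitted.

For time intervals $A$ before $B$, let $\tau(A,B)$ be the rank of $M$ restricted to updates during $A$ and queries during $B$. Define

$$T(Y)=\max_{\mathcal F}\sum_{(A,B)\in\mathcal F}\tau(A,B),$$

where $\mathcal F$ ranges over cut families in $[m]$.

**Lemma 3.2 (Appendix A.3).** *Every trace $X$ satisfies $T(X)\le23\,\mathrm{OPT}(X)$.*

To define cuts in key order, give each query an *anchor* in $\{0,\dots,N-1\}$. The trace is *right-anchored* if every anchor is at least every key in its query's interval. It is *left-anchored* if every anchor is at most every such key. For disjoint key intervals $P$ and $Q$, let $\sigma(P,Q)$ be the rank of $M$ restricted to updates with key in $P$ and queries anchored in $Q$. Define

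$$S(Y)=\max_{\mathcal F}\sum_{(A,B)\in\mathcal F}\big(\sigma(A,B)+\sigma(B,A)\big),$$

where $\mathcal F$ ranges over cut families in $\{0,\dots,N-1\}$. The next theorem is the central step.

**Theorem 3.3 (Appendix A.4).** *Every right-anchored or left-anchored interval trace $Y$ satisfies*

$$S(Y)=O\big(m+T(Y)\log\log n\big).$$

The proof builds a linear circuit for $M$ by recursing on time, so that cuts in time bound its size from above. All its wires run in one direction in key order, so cuts in key order bound its size from below. The data structure never constructs this circuit.

**Lemma 3.4 (Appendix A.5).** *Fix an input with trace $X$ and one of the three copies. There are a right-anchored trace $Y^+$ and a left-anchored trace $Y^-$, both of length $m$ and with $T(Y^\pm)\le T(X)+m$, such that the copy has $O(m+S(Y^+)+S(Y^-))$ misses and flushes on each level.*

Together these statements give the consistency of `LazySum`.

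**Theorem 3.5 (Appendix A.6).** *Let $w\ge4\lceil\log(n+m)\rceil$. On every input with trace $X$, the total word-RAM time of `LazySum` is*

1. *$O((\log\log n)^2)\cdot\mathrm{OPT}(X)$ if $X$ consists of updates and rank queries;*
2. *$O((\log\log n)^3)\cdot\mathrm{OPT}(X)$ if range queries are also allowed;*
3. *$O\big((\log\log n)^3+(\log\log n)^2\log w\big)\cdot\mathrm{OPT}(X)$ in expectation if all four operations are allowed.*

*The first two bounds are deterministic.*

Robustness follows from the shape of the recursion alone.

**Theorem 3.6 (Appendix A.7).** *`LazySum` uses $O(n\log\log n)$ words and takes total time $O(m\log n)$ on every input. The time bound holds in expectation if select queries occur, and deterministically otherwise.*

### 3.3 Discussion and Extensions

**Other queries.** An array of weights and a van Emde Boas tree on the keys of positive weight add only $O(\log\log n)$ time per update. They support lookup, predecessor and successor in $O(\log\log n)$ time. Since every competitor pays at least one per operation, predictions can save little on these queries.

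**Limits of online structures.** The factor in Theorem 3.5 grows with $n$, and a single query may be slow because it flushes many columns. Both features are necessary for deterministic structures.

**Theorem 3.7 (Appendix A.8).** *Let $4\lceil\log 2n\rceil\le w=O(\log n)$. Suppose a deterministic online cell-probe structure has consistency $\rho$ on inputs of at most $n$ updates and rank queries.*

1. *Then $\rho=\Omega(\log\log n)$.*
2. *If every rank query on these inputs costs at most $t$, then $\rho=\Omega(\log n/\log(t+1))$.*

For the entropy benchmark, consistency is compatible with logarithmic search time for each key [22]. For the benchmark of Definition 2.1, it is compatible with logarithmic amortized time, but a logarithmic worst-case bound costs a deterministic structure a factor $\Omega(\log n/\log\log n)$.

## 4 Conclusion

For word-size weights and logarithmic word length, one robust online dictionary comes within a power of $\log\log n$ of every structure that knows the accesses in advance. The exact power remains open. It lies between 1 and 2 for rank queries, and between 1 and 3 with range sums. It is also open whether a similar theorem holds against competitors that handle only small update amounts and can pack many of them into one word.

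## References

1. A. Andersson and M. Thorup. Dynamic ordered sets with exponential search trees. *J. ACM*, 2007.
2. A. Antoniadis, M. Capretto, P. Chalermsook, C. Damerius, P. Kling, L. Nölke, N. Obscura Acosta and J. Spoerhase. On minimum generalized Manhattan connections. *WADS*, 2021.
3. L. Arge. The buffer tree: a technique for designing batched external data structures. *Algorithmica*, 2003.
4. B. A. Berendsohn and M. Sokołowski. Fast decremental tree sums in forests. *ICALP*, 2026.
5. P. Chalermsook, J. Chuzhoy and T. Saranurak. Pinning down the strong Wilber 1 bound for binary search trees. *APPROX*, 2020.
6. J. Chen, X. Cao, A. Stepin and L. Chen. On the power of learning-augmented search trees. arXiv:2211.09251.
7. P. Chmel, B. Haeupler, R. Hladík, M. Koucký, A. Roeyskoe, V. Rozhoň, O. Sladký and R. E. Tarjan. Splay trees are almost dynamically optimal. arXiv:2607.18498.
8. E. D. Demaine, D. Harmon, J. Iacono, D. Kane and M. Pătraşcu. The geometry of binary search trees. *SODA*, 2009.
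9. E. D. Demaine, D. Harmon, J. Iacono and M. Pătraşcu. Dynamic optimality—almost. *SIAM J. Comput.*, 2007.
10. M. L. Fredman, J. Komlós and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 1984.
11. C. Fu, B. G. Nguyen, J. H. Seo, R. Zesch and S. Zhou. Learning-augmented search data structures. arXiv:2402.10457.
12. P. Goyal, V. Sridhar and W. Zheng. Privacy-preserving learning-augmented data structures. arXiv:2510.00165.
13. H. Hampapuram and M. L. Fredman. Optimal biweighted binary trees and the complexity of maintaining partial sums. *SIAM J. Comput.*, 1998.
14. M. Lewenstein. Greedy BST is $O(\log\log n)$-competitive. arXiv:2611.35169.
15. H. Lin, T. Luo and D. P. Woodruff. Learning augmented binary search trees. *ICML*, 2022.
16. C. Mathieu, R. Rajaraman, N. E. Young and A. Yousefi. Competitive data-structure dynamization. *SODA*, 2021.
17. K. Mehlhorn and S. Näher. Bounded ordered dictionaries in $O(\log\log N)$ time and $O(n)$ space. *Inf. Process. Lett.*, 1990.
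18. M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 2006.
19. M. Pătraşcu and M. Thorup. Time-space trade-offs for predecessor search. *STOC*, 2006.
20. P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Inf. Process. Lett.*, 1977.
21. R. Wilber. Lower bounds for accessing binary search trees with rotations. *SIAM J. Comput.*, 1989.
22. A. Zeynali, S. Kamali and M. Hajiesmaili. Robust learning-augmented dictionaries. arXiv:2402.09687.

## A Proofs of the Theoretical Results

### A.1 Proof of Proposition 2.2

Any trace of $z$ updates followed by $z$ rank queries has $\mathrm{OPT}=O(z)$. Each update writes down its amount. The first query reads all the amounts and writes the answers to all $z$ queries. Each later query reads its own answer.

Take $z=n$, and let both halves list the keys in bit-reversal order. All keys are equally frequent, so the entropy is $\log n$. Wilber [21] proved that the bit-reversal permutation costs $\Omega(n\log n)$ for every BST algorithm. ∎

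### A.2 Proof of Lemma 3.1

We associate with each call of $\mathtt{Add}$ the set of updates that it *delivers*. A call at the root delivers the update that caused it. A call caused by flushing column $c$ of $v$ delivers the updates that reached this column since its previous flush, or since the start if there was none.

Each call delivers a nonempty set of updates. Their keys lie in the receiving column, and their amounts sum to the argument of the call. An update is delivered to any given node at most once.

The *scope* of a visit to $v$ is the span of $v$ in the rank and select copies, and $J(v)$ in the range copy. We claim:

> **(D)** When a query visits $v$, every earlier update with key in the scope has been delivered to $v$.

This holds at the root. A child is visited only during a miss at its parent, after the parent has flushed all pending columns in its scope. The child's scope is contained in the parent's, so (D) follows by induction.

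We prove correctness by induction on the order in which visits finish. By (D), $\mathrm{tot}$ is exact on the scope, and untouched columns in the scope have weight zero. A remembered answer was exact when its mark was placed. While the mark survives, nothing is delivered to the columns it sums. By (D), it is therefore still exact when used.

For a rank miss, $v_{<c}$ is the disjoint union of the groups before $g$ and the columns of $g$ before $c$. For a range miss, consider a column in $[x,y]$. Its group either lies in $[x,y]$ or contains $l$ or $r$, and not both. Thus $J(v)$ is the disjoint union of the sets $J(\cdot)$ of the visited children. A select miss finds the correct group and then the correct column within it.

For step 2 of select, let $c^*$ be the correct column. Only $c^*$ can pass the test. If $c^*$ is marked, then $\mathrm{pre}[c^*]<s$, while every later marked column has $\mathrm{pre}\ge s$, so $c^*$ is found. Weights are nonnegative, so the lexicographic order of the pairs $(\mathrm{pre}[c],c)$ agrees with column order and one predecessor search suffices. Also $c^*$ is touched, because its weight is positive. Consequently a select causes exactly the visits, misses and flushes that a rank query for the returned key would cause in this copy.

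There are $O(m)$ calls at the root. Each flush creates two calls of $\mathtt{Add}$, and each miss creates at most three visits. The removal of a mark is charged to the miss that placed it. Hence the copy performs $O(m+E)$ elementary steps and operations on its lists, predecessor structures or van Emde Boas trees. The time bounds follow. ∎

### A.3 Proof of Lemma 3.2

Let $\delta=\lfloor w/4\rfloor$ and $W=2^{2\delta}$, so that $n+m\le2^\delta$. Give each update $u$ an independent uniform value $\xi_u\in\{0,\dots,2^\delta-1\}$. Its amount is $\xi_u+W$ if it is the first update of its key, and $\xi_u$ otherwise. All the $\xi_u$ together sum to less than $W$, so the total weight is below $(n+1)W<2^w$.

Suppose a select must return $x$, and $z$ distinct keys below $x$ have been updated so far. Give it the argument $s=(z+1)W$. The key $x$ has been updated, since $X$ is the trace of a valid input. Hence $\mathtt{Rank}(x)<s\le\mathtt{Rank}(x)+a_x$. The random input therefore always has trace $X$. Its query arguments do not depend on $\xi$, and the answer to a query $q$ determines $(M\xi)_q$.

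Take a structure designed for $X$ and fix its random bits. Let $(A,B)$ belong to a cut family, with $d=\tau(A,B)\ge1$. Choose a nonsingular $d\times d$ submatrix witnessing this rank. Condition on all values $\xi_u$ except those of its $d$ updates. The answers during $B$ then determine these $d$ values, whose entropy is $d\delta$.

Let $Z$ be the number of cells that are read during $B$ at a moment when their latest write occurred during $A$. List their addresses and their contents at the end of $A$. The list has a prefix-free encoding of $(2w+1)Z+1$ bits.

From the list and the conditioned values, a decoder can recover the answers during $B$. It simulates all operations before $A$, skips $A$, and simulates $B$. When a cell is read, it uses the latest value written during $B$ if there is one. Otherwise it uses the listed value if there is one, and otherwise the value from before $A$. This is correct because $B$ begins immediately after $A$.

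It follows that $(2w+1)\,\mathbb E Z+1\ge d\delta$. Since $w\le4\delta+3$ and $\delta\ge2$,

$$\mathbb E Z\ \ge\ \frac{d(\delta-1)}{8\delta+7}\ \ge\ \frac d{23}.$$

Now remove the conditioning and sum over the cut family. A read at time $t'$ of a cell last written at time $t$ counts for $(A,B)$ only if $(t,t')\in A\times B$. It therefore counts at most once. Averaging over the random bits shows that the expected cost is at least $T(X)/23$. ∎

### A.4 Proof of Theorem 3.3

Reflecting the key order preserves $S$ and $T$, so assume that $Y$ is right-anchored.

A *rightward circuit* for $Y$ is an acyclic network of gates with the following properties.

- Each gate has a position in $\{0,\dots,N-1\}$, and each wire leads to an equal or larger position.
- Each update $u$ has an input gate, located at its key and carrying a variable $\xi_u$.
- Every other gate computes a signed sum of its incoming wires. An empty sum is zero.
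- Each query $q$ has an output gate, located at its anchor and computing $(M\xi)_q$.

**Every rightward circuit has at least $S(Y)$ wires.** Let $(A,B)$ be a pair in a cut family of key intervals. Right-anchoring gives $\sigma(B,A)=0$. Set all inputs outside $A$ to zero. Then every gate to the left of $A$ is zero, so the outputs located in $B$ are linear functions of the values on wires from $A$ to $B$. There are therefore at least $\sigma(A,B)$ such wires. The products $A\times B$ are disjoint, so no wire is counted twice.

It remains to build a rightward circuit with $O(m+T(Y)\log\log n)$ wires.

**Reduction to one epoch.** Split time into *epochs* of $N$ operations, the last possibly shorter. For each epoch except the first, build at every key a gate that sums the inputs at that key from earlier epochs. It is obtained from the corresponding gate of the previous epoch, if any, and that epoch's inputs. Then build the running sums of these gates from left to right.

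The contribution of earlier epochs to a query is a difference of at most two running sums, located no further right than its anchor. This uses $O(N)$ wires for each epoch after the first and $O(1)$ wires per query, which is $O(m)$ in total.

**Tasks.** Within an epoch, apply the recursion of §3.1 to its $N$ *times*, padding the last epoch with idle times. Columns are now time intervals. A *task* at a node $v$ consists of sources and requests.

- A *source* has a column of $v$, a key, and an existing gate located at that key.
- A *request* has a column of $v$ and a nonempty key interval $I$. It asks for a gate at position $\max I$ that sums the sources with key in $I$ and with a strictly earlier column.

The *size* of a task is its number of sources and requests. Let $A$ and $B$ be unions of consecutive columns, with $A$ before $B$. Write $\tau'(A,B)$ for the rank of the incidence matrix between requests in $B$ and sources in $A$. We maintain

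$$\tau'(A,B)\le\tau(A,B)\qquad\text{for all such }A,B.\tag{2}$$

At the root, the sources are the updates of the epoch and the requests are its queries with nonempty intervals. Then (2) holds with equality. A task is solved in three steps.

*Step 1: merge sources.* For each column $c$, let $d=\tau'(c,v_{>c})$. Choose $d$ later requests whose rows, restricted to the sources of $c$, span the rows of all later requests. The boundaries of their intervals cut the line into pieces, of which at most $2d$ are bounded.

Two sources of $c$ in the same piece belong to the same chosen intervals. By the spanning property, they belong to the same later requests. Sources in an unbounded piece belong to no later request, and we discard them. In each bounded piece that contains sources of $c$, replace them by one source at the largest of their keys, with a new gate that adds them.

The requested sums are unchanged, and at most $2\tau(c,v_{>c})$ sources remain in $c$. Each new source has the same incidences as an old one, so (2) is preserved.

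*Step 2: replace requests.* For each column $c$, let $p_1<\dots<p_z$ be the distinct keys of sources in earlier columns. Let $e_j$ be the indicator vector of those earlier sources whose key is at most $p_j$, and let $e_0=0$. The vectors $e_1,\dots,e_z$ are linearly independent.

A request of $c$ that contains none of these keys is answered by a zero gate. Any other request contains exactly $p_{i+1},\dots,p_j$ for some $i<j$, and its row is $e_j-e_i$. Represent it by the edge $\{i,j\}$ of a graph on $\{0,\dots,z\}$.

In each connected component, let $i_0$ be the smallest vertex. For each other vertex $j$ of the component, create a request in column $c$ with interval $[p_{i_0+1},p_j]$. These new requests replace the old ones.

The row $e_j-e_{i_0}$ of a new request is a signed sum of old rows along a path. This identity holds on all sources earlier than $c$, so (2) is preserved. The new rows are linearly independent, because their largest indices $j$ are distinct. Hence there are at most $\tau'(v_{<c},c)\le\tau(v_{<c},c)$ of them.

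An old request $\{i,j\}$ with interval $I$ is answered by subtracting the new answer for $i$ from the new answer for $j$, where the answer for $i_0$ means zero. The gates used lie at $p_j$ and, if $i\ne i_0$, at $p_i$. Both positions are at most $\max I$, so the wires run rightward.

Steps 1 and 2 use a number of wires linear in the incoming size. They leave a task of size

$$s_v\le\sum_c\big(2\tau(c,v_{>c})+\tau(v_{<c},c)\big).\tag{3}$$

*Step 3: recurse.* If $v$ is a leaf, all remaining sources are in its first column and all requests are in its second. Form the running sums of the sources in key order, and answer each request by a difference of at most two of them. This uses $O(s_v)$ rightward wires.

Otherwise, give $\mathrm{top}(v)$ all sources and requests, with each column replaced by its group. Give $\mathrm{bot}(v,g)$ those that lie in group $g$. A source earlier than a request lies either in an earlier group or in an earlier column of the same group. Each request is therefore answered by adding its two recursive answers. The child tasks inherit (2), and their sizes sum to $2s_v$.

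**Counting wires.** Finally, each output gate adds the contribution of its own epoch to that of earlier epochs. The whole circuit has $O(m+\sum_v s_v)$ wires, where $v$ ranges over the nodes of all epochs.

Fix a level. The two families in (1), taken over all epochs and restricted to the times in $[m]$, are cut families. By (3), the sum of $s_v$ over this level is at most $3T(Y)$. There are $O(\log\log n)$ levels, which proves the theorem. ∎

### A.5 Proof of Lemma 3.4

We use two observations.

> **(O1)** Suppose updates and queries $u_1,q_1,\dots,u_z,q_z$ occur in this order. Suppose every $u_i$ has its key in $P$, and every $q_i$ is anchored in $Q$ and satisfies $P\subseteq I_{q_i}$. Then $z\le\sigma(P,Q)$.

Indeed, $M[q_i,u_j]=1$ exactly when $j\le i$, so this submatrix is nonsingular.

> **(O2)** Suppose $q$ and later $q'$ visit $v$, and column $c$ is in the scope of the first visit. If $c$ receives an $\mathtt{Add}$ between the two visits, then an update with key in $c$ occurs between $q$ and $q'$.

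Indeed, the call delivers some update to $v$ for the first time. By (D), this update does not precede $q$. It has been delivered by the second visit, so it precedes $q'$.

In the traces below, queries handled by other copies receive empty intervals and arbitrary anchors. We write $\sigma^+$ and $\sigma^-$ for $\sigma$ in $Y^+$ and $Y^-$. Note that a query visits each node at most once.

**The rank and select copies.** By Appendix A.2, a select behaves like a rank query for its returned key. Anchor a query with key $x$ at $x$. Give it the keys below $x$ in $Y^+$, and the keys at least $x$ in $Y^-$. Clearly $T(Y^+)\le T(X)$.

For a pair $(A,B)$ of time intervals, each nonzero row for $Y^-$ is the all-ones row minus the corresponding row for $Y^+$. The rank for $Y^-$ is thus larger by at most one. A cut family in $[m]$ has fewer than $m$ pairs, since its pairs have distinct values of $\max A$. Hence $T(Y^-)\le T(X)+m$.

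Consider the successive misses $q_1,\dots,q_z$ at $v$ whose keys lie in column $c$. Before the first, another column was touched. Between two consecutive ones, $c$ was unmarked by an $\mathtt{Add}$ to another column. By (O2), there are updates $u_i$ with keys in $v_{<c}\cup v_{>c}$ such that $u_1,q_1,\dots,u_z,q_z$ occur in this order. Split the pairs $(u_i,q_i)$ according to the side of $c$ on which $u_i$ lies. Applying (O1) to each part gives

$$z\le\sigma^+(v_{<c},c)+\sigma^-(v_{>c},c).\tag{4}$$

Next consider the successive queries that flush column $c$ of $v$. The column must become pending before each flush. By (O2), these queries alternate with updates in $c$, starting with an update. If the key of the query is in $c$, charge the flush to its miss. Each miss is charged at most once. Split the other flushes according to the side of $c$ on which the query's key lies. By (O1), their number is at most

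$$\sigma^+(c,v_{>c})+\sigma^-(c,v_{<c}).\tag{5}$$

**The range copy.** Give $\mathtt{Range}(x,y)$ the interval $[x,y]$ in both traces. Anchor it at $r=y+1$ in $Y^+$ and at $l=x-1$ in $Y^-$. Then $T(Y^\pm)\le T(X)$.

A miss that is not one-sided has $J(v)\ne\emptyset$, so $v$ separates $l$ and $r$. By (F1), there are at most $m$ such misses per level.

Consider the one-sided misses at $v$ with $r$ in column $c$. Each has scope $v_{<c}$, and this scope is contained in its query interval. The scope receives an $\mathtt{Add}$ before the first of these misses and between any two of them. By (O2) and (O1), there are at most $\sigma^+(v_{<c},c)$ such misses. The case of $l$ is symmetric, so (4) bounds the one-sided misses at column $c$.

A query that flushes $c$ has $c$ in its scope and in its interval. One of its anchors is in the span, so $r\in v_{>c}$ or $l\in v_{<c}$. By (O2), these queries alternate with updates in $c$, starting with an update. By (O1), their number is at most (5).

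**Summing over a level.** The pairs appearing in (4) and (5) come from the cut families (1). Summed over all nodes and columns of one level, each of (4) and (5) is at most $S(Y^+)+S(Y^-)$. This proves the lemma for all three copies. ∎

### A.6 Proof of Theorem 3.5

By Lemma 3.4 and Theorem 3.3, each copy has $O((m+T(X))\log\log n)$ misses and flushes per level. There are $O(\log\log n)$ levels. Lemma 3.2 and the inequality $m\le\mathrm{OPT}(X)$ give

$$m+E=O\big((\log\log n)^2\big)\cdot\mathrm{OPT}(X).$$

Now apply Lemma 3.1. A copy that receives no queries only calls $\mathtt{Add}$ at its root and never places a mark. It therefore takes $O(m\log\log n)$ time and uses no randomness. The three bounds follow. ∎

### A.7 Proof of Theorem 3.6

By (F2), an update is delivered to at most $2^j$ nodes on level $j$, and a query visits at most $2^{j+1}$ nodes on that level. Every $\mathtt{Add}$ delivers at least one update. Thus level $j$ receives $O(2^jm)$ calls.

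Charge each flush to the call that made its column pending, and each removal of a mark to the visit that placed it. A call at a node of width $k$ then costs $O(\sqrt k)$ in every copy, in expectation for the select copy. The total time is

$$O\Big(m\sum_{j=0}^{\lceil\log L\rceil}2^j\sqrt{\lceil L/2^j\rceil}\Big)=O(mL)=O(m\log n).$$

For the space bound, a node with $2^k$ columns separates $2^k-1\ge2^{k-1}$ pairs of consecutive integers. By (F1), each level has at most $2N$ columns. A node uses $O(1)$ words per column, so the total is $O(n\log\log n)$. ∎

### A.8 Proof of Theorem 3.7

Let $D$ be the structure. In the cell-probe model, a query can be run *without committing*: its writes are kept in the private state of the operation and then discarded. This gives the same answer at no greater cost and leaves the memory unchanged.

**Part 1.** We use the following case of the lower bound of Pătraşcu and Thorup [19]. A deterministic static predecessor structure for $z=2^{\ell/2}$ keys of $\ell$ bits, with words of $\Theta(\ell)$ bits and $z\ell^{O(1)}$ cells, needs $\Omega(\log\ell)$ probes per query in the worst case.

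Let $\ell$ be the largest even integer with $2^\ell<n$. Given $K=\{x_1<\dots<x_z\}\subseteq[2^\ell]$, perform $\mathtt{Update}(x_i,x_i-x_{i-1})$ for each $i$, where $x_0=0$. Then $\mathtt{Rank}(y+1)$ is the largest element of $K$ that is at most $y$, or zero if there is none.

Follow these updates by $z$ rank queries, each chosen to be the most expensive one in the current state of $D$. By Appendix A.1, the resulting trace has $\mathrm{OPT}=O(z)$, so $D$ pays $O(\rho z)$ in total. Hence in some state every rank query costs $O(\rho)$, and only $O(\rho z)$ cells have been written.

Store the addresses and contents of these cells in a static dictionary with linear space and constant worst-case lookup time [10]. All other cells have their initial contents, which do not depend on $K$. Running queries without committing gives a static predecessor structure for $K$ with $O(\rho z)$ cells and $O(\rho)$ probes per query. Either $\rho>\ell$, or the cited bound applies. In both cases $\rho=\Omega(\log\log n)$.

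**Part 2.** Let $D'$ behave like $D$, except that it runs all queries without committing. Its memory evolves as that of $D$ on the updates alone. A trace of $U$ updates and no queries has $\mathrm{OPT}=U$. Thus $D'$ pays at most $\rho U$ for $U$ updates, and at most $t$ for each query.

Let $U$ be the largest power of two with $U\le n/2$, and let $R$ be the least power of two with $R\ge\max\{t,2\}$. Write $\mathrm{rev}$ for the reversal of $\log U$ bits. Define a trace $X$ in which update $i$, for $0\le i<U$, has key $1+\mathrm{rev}(i)$. Directly after update $jR+R-1$, insert a rank query with key $1+\mathrm{rev}(j)$. We regard this query as attached to that update. The trace has at most $n$ operations, and $D'$ shows that

$$\mathrm{OPT}(X)\le(\rho+1)U.$$

Let $h=(2R)^e$, where $e\ge1$ and $2Rh\le U$. Divide the updates into consecutive windows of $2Rh$ updates, and each window into $2R$ blocks of $h$ updates. Pair each of the first $R$ blocks with the part of its window that follows it. Windows for $e$ are blocks for $e+1$, so all these pairs, over all $e$, form one cut family.

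The keys of a block form a progression of $h$ terms with difference $U/h$, starting in $[U/h]$. So do the keys of the $h$ queries in the second half of its window. The incidence matrix of two such progressions is a triangular matrix of ones, with or without its diagonal. Its rank is at least $h-1\ge h/2$.

There are $U/(2h)$ pairs for each value of $e$. Therefore

$$T(X)\ge\frac U4\Big(\frac{\log U}{\log 2R}-2\Big).$$

Lemma 3.2 gives $T(X)\le23(\rho+1)U$. Since $\rho\ge1$, we conclude that $\rho=\Omega(\log n/\log(t+1))$. ∎
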